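\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Open Problem}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\TSP}{\mathit{TSP}}
\newcommand{\DIS}{\mathit{DIS}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathcal{F}}

\title{The Value of Communications in Multi-Depot Routing\\ with Asymmetric Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study routing with $m$ uncapacitated servers, each based at its own depot, when distances obey the triangle inequality but need not be symmetric. The total distance travelled is compared with that of a central planner, in the worst case over request sets. Without communications, each server is responsible for a fixed region. Hwang, Jaillet and Zhou conjectured that, for symmetric distances, some choice of regions has approximation ratio $o(m)$. We show that this is true even without symmetry, and that the optimal ratio is then $\Theta(\sqrt m)$. The same bound holds for their online variant with time-dependent regions, in which each server pays for the time at which it finishes its own requests.

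We then let a dispatcher who sees the requests broadcast $b$ bits that select the partition. For $\log_2 m\le b\le m$, the optimal offline ratio is $(m/b)^{1/3}$ up to a factor $O(\log^2 m)$. For $b=o(\log m)$ it is still $m^{1/2-o(1)}$. All of our lower bounds use asymmetric distances. The partition used without communications is computable in polynomial time; the $b$-bit schemes are not claimed to be.
\end{abstract}

\section{Introduction}

A fleet can avoid coordination by fixing territories in advance, so that each request goes to the server whose territory contains it. Hwang, Jaillet and Zhou~\cite{HJZ} asked how much distance this must waste. For $m$ depots in a metric space, they proved that the Voronoi partition has approximation ratio $m$. They found sublinear ratios for two special configurations of depots, and conjectured that a sublinear ratio is always possible. Their wider aim was to quantify what communications are worth in routing.

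We pursue that aim assuming only the triangle inequality. This covers road networks with one-way streets, travel in wind or currents, and jobs with order-dependent setup costs. Asymmetry makes a real difference. A vehicle on a one-way ring passes many depots at no extra cost, although a round trip between any two of them is long. A lone request on the ring should be served locally, while many requests should share one vehicle. A fixed partition cannot do both. We determine how large the resulting loss can be, and how fast it falls when a few bits about the requests may be broadcast.

\subsection{Our Contributions}

Let $\rho(m,b)$ be the best offline ratio that can be guaranteed for $m$ depots, with possibly asymmetric distances, when a dispatcher who sees all requests may broadcast $b$ bits to select a partition. The case $b=0$ is the model of~\cite{HJZ}, with symmetry dropped. Logarithms are to base $2$.

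First, in Section~\ref{sec:zero}, we prove that
\[
\rho(m,0)=\Theta(\sqrt m).
\]
The upper bound comes from a simple rule, the Density partition. It confirms the conjecture of~\cite{HJZ} (their Open Problem~4) in a larger class of spaces. The lower bound shows that no partition, even a randomized one, is asymptotically better in this class. A time-dependent form of the rule is $O(\sqrt m)$-competitive for the online variant posed at the end of~\cite{HJZ}, which is also optimal in this class.

Second, in Section~\ref{sec:bits}, we prove that
\[
\Omega\big((m/b)^{1/3}\big)\le\rho(m,b)\le O\big((m/b)^{1/3}\log^2 m\big)
\qquad\text{for }\log m\le b\le m .
\]
Thus $\log m$ bits lower the exponent from $1/2$ to $1/3$. After that, a ratio $\alpha$ requires about $m/\alpha^3$ bits. The bounds do not depend on the number of requests or on the size of the space.

Third, we prove that $\rho(m,b)=\Omega(\sqrt m/2^b)$ for every $b$. Hence $o(\log m)$ bits cannot change the exponent $1/2$. We leave open the exact transition for $0<b<\log m$ (Section~\ref{sec:open}).

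\subsection{Related Work}

\textbf{Fixed territories.}
The closest work is~\cite{HJZ}, which treats symmetric distances only. Its sublinear ratios are $O(\log m)$ for collinear depots and $O(f)$ when all distances between depots are within a factor $f$ of each other. Universal tours and Steiner trees are also fixed before the requests are known. They have polylogarithmic ratios in symmetric metrics~\cite{JLNRS,GHR}. The sparse partitions behind some of those results also give a polylogarithmic ratio for the symmetric case of our problem (Remark~\ref{rem:sym}), but this argument needs symmetry.

\textbf{Asymmetric routing.}
With full information, asymmetric multi-depot routing has a logarithmic approximation~\cite{Fri}, recently improved to a constant~\cite{CT}. Christalla, Puhlmann and Traub~\cite{CPT} study a single asymmetric tour that is fixed in advance and shortcut to a random subset of $n$ points. They bound its adaptivity gap by $O(\sqrt n)$. In our problem the requests are adversarial, the tours are reoptimized, and the ratio must be bounded in terms of the number of depots alone.

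\textbf{Limited information.}
Choosing among $2^b$ prepared solutions is the viewpoint of advice complexity~\cite{EFKR} and of finite adaptability~\cite{BC}. We know of no earlier bounds of this kind for territories. Our proofs use the round-trip metric~\cite{CW}, density nets~\cite{CDG}, sparse partitions~\cite{AP,JLNRS}, and the standard doubling argument for union by size. Lemma~\ref{lem:sep} adapts Yannakakis' protocol for cliques and independent sets~\cite{Yan} to hypergraphs.

\section{Problem Formulation}\label{sec:form}

\subsection{The Offline Problem}

Let $\M$ be a set with finite nonnegative distances $d$ such that $d(p,p)=0$ and $d(p,q)\le d(p,z)+d(z,q)$. The \emph{round-trip distance} is $r(p,q)=d(p,q)+d(q,p)$. We assume that it is positive for $p\ne q$, so $r$ is a metric. The words ``near'' and ``within'' always refer to $r$.

A \emph{closed walk} $W$ is a finite cyclic sequence of points, and $\ell(W)$ is its length under $d$. We use three facts freely.
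\begin{itemize}
\item Skipping points does not lengthen a closed walk.
\item Any two points of $W$ are within $\ell(W)$ of each other.
\item A closed walk through $p$ and a closed walk through $q$ can be \emph{spliced} into one at extra cost $r(p,q)$.
\end{itemize}

There is one server at each point of a set $X\subseteq\M$ of $m\ge2$ depots. A \emph{tour} is a closed walk through a depot. For a finite set $S$, let $\TSP_x(S)$ be the length of a shortest closed walk through $x$ and all of $S$. This function is monotone and subadditive in $S$. An instance is a finite set $I\subseteq\M$ of requests. The optimum $\OPT(I)$ is the minimum of $\sum_{x\in X}\TSP_x(S_x)$ over all ways of dividing $I$ into sets $S_x$.

\begin{definition}
A \emph{partition} is a map $\varphi:\M\to X$. Its cost on $I$ is
\[
\DIS^\varphi(I)=\sum_{x\in X}\TSP_x\big(I\cap\varphi^{-1}(x)\big).
\]
A \emph{$b$-bit scheme} is a menu of at most $2^b$ partitions, fixed before $I$ is known. It has ratio $\alpha$ if for every $I$ some $\varphi$ in the menu satisfies $\DIS^\varphi(I)\le\alpha\,\OPT(I)$. We write $\rho(m,b)$ for the infimum of all $\alpha$ such that every space with $m$ depots has a $b$-bit scheme of ratio $\alpha$.
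\end{definition}

We count only the bits that select the partition. Once it is selected, each server learns the requests in its region, as in the static model. Lower bounds on $\rho(m,b)$ therefore apply to every protocol, interactive or not, whose $b$-bit transcript determines the partition.

Throughout, $\nu(p)$ is a depot nearest to $p$, and $h(p)=r(p,\nu(p))$ is the \emph{height} of $p$. A tour through $p$ has length at least $h(p)$.

\subsection{The Online Problem}

An online request $(t,p)$ is released at time $t\ge0$ and must be visited no earlier. Travel from $p$ to $q$ takes time $d(p,q)$. Each server is charged the time at which it is back at its depot with its own requests served, or zero if it has none. The objective is the sum of these charges, and the benchmark is an optimal schedule that knows all requests in advance.

A \emph{time-dependent partition} gives $(t,p)$ to a server $\varphi(t,p)$, which learns of it at time $t$. No other information is exchanged. This is the variant in Section~4 of~\cite{HJZ}. When all release dates are zero, it is the offline problem.

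\section{Routing without Communications}\label{sec:zero}

\subsection{The Density Partition}

The rule sends a request to a more distant server only when enough depots lie nearby to justify the trip.

Call $k$ a \emph{level} if it is a power of $4$ and $1\le k\le m$. Let $R_k(p)$ be the round-trip distance from $p$ to its $k$-th nearest depot. For a depot $x$, let $Q_k(x)$ be a set of $k$ depots nearest to $x$.

\textbf{Hubs.}
For each level $k$, scan the depots in nondecreasing order of $R_k$. Make $x$ a \emph{level-$k$ hub} if $Q_k(x)$ is disjoint from $Q_k(y)$ for every earlier level-$k$ hub $y$. There are at most $m/k$ such hubs. For each depot $x$, fix a level-$k$ hub $y=\eta_k(x)$ with $R_k(y)\le R_k(x)$ and $Q_k(y)\cap Q_k(x)\neq\emptyset$.

\textbf{Assignment.}
The \emph{level} of a request $(t,p)$ is a level $k$ that minimizes
\[
\frac{R_k(p)+t}{\sqrt k}.
\]
Its \emph{scale} is $a=R_k(p)+t$, and it is assigned to the hub $\eta_k(\nu(p))$. In the offline problem we take $t=0$. The hubs are computed in polynomial time, and assigning a request needs only its distances to the depots.

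\begin{theorem}\label{thm:zero}
In every space with $m$ depots, the Density partition has approximation ratio $O(\sqrt m)$. Its time-dependent form gives an $O(\sqrt m)$-competitive algorithm for the online problem.
\end{theorem}

A request of scale $0$ is released at time $0$ at a depot and is assigned to that depot. It costs nothing, and we ignore it. Consider any other request, with level $k$, scale $a$ and hub $y$. Since $R_k(\nu(p))\le h(p)+R_k(p)\le2a$, we have
\begin{equation}\label{eq:hub}
r(p,y)\le5a,\qquad r(p,x)\le7a\ \text{ for all }x\in Q_k(y),\qquad a\le\sqrt k\,(h(p)+t).
\end{equation}
The last inequality compares level $k$ with level $1$.

The choice of level limits how many hubs can be active around any one point. The following lemma is proved in Appendix~\ref{app:pack}.

\begin{lemma}\label{lem:pack}
Let $z\in\M$. Consider requests of level $k$ at $p_1,\dots,p_n$, with scales $a_1,\dots,a_n$ and distinct hubs.
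\begin{enumerate}
\item[(i)] If $r(z,p_j)\le\lambda a_j$ for all $j$, then $n<16(\lambda+4)^2$.
\item[(ii)] In all cases, $\displaystyle\sum_{j=1}^n\frac{a_j}{r(z,p_j)+4a_j}\le8\sqrt{m/k}$.
\end{enumerate}
\end{lemma}

Summing part (ii) along a tour gives the main estimate, proved in Appendix~\ref{app:tour}.

\begin{lemma}\label{lem:tour}
Let $J$ be a set of requests that lie on a tour of length at most $L$ and have release dates at most $L$. Let $J_y$ be those assigned to $y$, and let $t_y$ be their latest release date (zero if there are none). Then
\[
\sum_{y\in X}\big(\TSP_y(J_y)+t_y\big)=O(\sqrt m)\,L .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Apply Lemma~\ref{lem:tour} to the requests of each server in an optimal solution, with $L$ equal to the cost of that server. Let $S_y$ be the set of all requests assigned to $y$, and let $T_y$ be their latest release date. By subadditivity,
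\[
\sum_y\big(\TSP_y(S_y)+T_y\big)=O(\sqrt m)\,\OPT(I).
\]
This proves the offline claim.

Online, each server follows a standard batching rule~\cite{AKR}. Whenever it is at its depot with requests pending, it executes a shortest tour of them. Any tour in progress at time $T_y$ ends by $T_y+\TSP_y(S_y)$, and one more tour finishes the work. So server $y$ is charged at most $T_y+2\TSP_y(S_y)$.
\end{proof}

\subsection{A Matching Lower Bound}

For $n\ge2$, an \emph{$(n,D)$-ring} has sites $v_1,\dots,v_n$ on a directed cycle whose arcs have length $D/n$. Each site $v_i$ is joined to its own depot $x_i$ by two opposite arcs of length $1/2$. Distances are shortest-path lengths. Then $r(x_i,v_i)=1$, and $r(x_j,v_i)=D+1$ for $j\ne i$. One server can visit all sites at cost $D+1$. A site is \emph{local} under a partition if it is assigned to its own depot.

\begin{theorem}\label{thm:ring}
On an $(m,\sqrt m)$-ring, every partition has ratio at least $\sqrt m-1$. For every distribution over partitions, some instance has expected cost at least $\frac12(\sqrt m-1)\OPT$. The same bounds hold for time-dependent partitions in the online problem.
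\end{theorem}

\begin{proof}
If some site is not local, request that site alone. The cost is at least $\sqrt m+1$ and the optimum is $1$. Otherwise request all sites. The cost is $m$ and the optimum is at most $\sqrt m+1$. For a distribution, distinguish whether some site is nonlocal with probability at least $1/2$. For the online problem, release the requests at time $0$.
\end{proof}

\section{Routing with $b$ Bits of Communications}\label{sec:bits}

\subsection{The Upper Bound}

\begin{theorem}\label{thm:upper}
If $\log m\le b\le m$, then $\rho(m,b)=O\big((m/b)^{1/3}\log^2m\big)$.
\end{theorem}

The dispatcher first announces an estimate $L$ of the optimum. The requests are then divided by height. Low requests need no further information, because the servers can afford to form teams along cheap closed walks. High requests lie on few optimal tours, and the remaining bits are spent on them. The exponent $1/3$ comes from balancing these two cases.

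The first lemma handles low requests. It is proved in Appendix~\ref{app:low}.

\begin{lemma}\label{lem:low}
Let $L>0$, and let $H=2^jL/m\le L\log m$ for an integer $j\ge0$. There is a partition whose cost is
\[
O\Big(L\log m+\sqrt{mHL\log m}\Big)
\]
on every instance with optimum at most $L$ and all heights at most $H$.
\end{lemma}

The second lemma handles instances that need few tours. It is proved in Appendix~\ref{app:few}.

\begin{lemma}\label{lem:few}
Let $L,N>0$, and let $q\le m$ be a positive integer. There is a menu of $2^{O(q\log^2m)}$ partitions with the following property. If an instance can be served by at most $N$ tours of total length at most $L$, then some partition in the menu has cost $O\big((1+N/q)L\log^2m\big)$. For $q=1$, the menu is a single partition.
\end{lemma}

To prove it, we list the long tours by their depots and approximate lengths. The difficulty is to distinguish requests on a long tour from nearby requests on short tours, since neither set can be listed. Sending all of them to the server of the long tour is harmless if the extra requests fit on a few more tours of the same length. When no such tour can collect many of them, the following lemma separates the two sets with a short message. It is proved in Appendix~\ref{app:sep}.

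\begin{lemma}\label{lem:sep}
Let $\F$ be a family of subsets of $V$ that is closed under taking subsets, with $|V|\le m$, and let $w\ge0$ be an integer. Let $A\in\F$, and let $B\subseteq V\setminus A$ satisfy $|F\cap B|\le w$ for all $F\in\F$. Then a message of $O((w+1)\log^2m)$ bits specifies, to a receiver who knows $V$, $\F$ and $w$, a set $S$ with $A\subseteq S\subseteq V\setminus B$.
\end{lemma}

We also need the following known result~\cite{AP,JLNRS}; see also~\cite{Fil}.

\begin{lemma}[Sparse partitions]\label{lem:sparse}
For every metric space on $m\ge2$ points and every $s>0$, the points can be divided into clusters of diameter $O(s\log m)$ so that every ball of radius $s$ meets $O(\log m)$ clusters.
\end{lemma}

Finally, the optimum can be any nonnegative real number, so announcing it needs some care. The next lemma is proved in Appendix~\ref{app:scale}.

\begin{lemma}\label{lem:scale}
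There are a set $\mathcal L$ of $O(m^{1/3}\log m)$ positive numbers and a menu $\mathcal P$ of $O(m^{1/3})$ partitions such that, for every instance $I$, one of the following holds:
\begin{enumerate}
\item[(i)] some $L\in\mathcal L$ satisfies $\OPT(I)\le L\le2\OPT(I)$;
\item[(ii)] some partition in $\mathcal P$ has cost $O(m^{1/3})\,\OPT(I)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Theorem~\ref{thm:zero} we may assume that $m$ is large. Fix a positive integer $q\le m$. For $L\in\mathcal L$, let $H$ be the largest number of the form $2^jL/m$, with $j\ge0$ an integer, such that
\[
H\le\frac{L\log m}{(mq^2)^{1/3}} .
\]
Use the partition of Lemma~\ref{lem:low} on points of height at most $H$. On the other points use a partition from Lemma~\ref{lem:few}, with $N=L/H$.

Suppose $\OPT(I)\le L\le2\OPT(I)$. Requests of height more than $H$ lie on at most $N$ optimal tours, and $N/q\le2(m/q)^{1/3}/\log m$. The two lemmas give total cost
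\begin{equation}\label{eq:q}
O\big(\log^2m+(m/q)^{1/3}\log m\big)\,\OPT(I).
\end{equation}
Our menu consists of all these combined partitions, for all $L\in\mathcal L$.

Enlarge the menu by $\mathcal P$, and also by the cases of $\mathcal L$ just described. For $q=1$, it then has $O(m^{1/3}\log m)\le m$ members, and Lemma~\ref{lem:scale} shows that its ratio is $O(m^{1/3}\log m)$. This proves the theorem when $\log m\le b\le C\log^2m$, for any fixed $C$.

For larger $b$ we need a ratio below $m^{1/3}$ in case (ii) as well. We can now afford to name the scale more finely, and we use the second form of Lemma~\ref{lem:scale} proved in Appendix~\ref{app:scale}. There $|\mathcal L|=O(m\log m)$ and $|\mathcal P|=O(m)$, and the cost in case (ii) is $O(1)\,\OPT(I)$. The resulting menu has at most $2^{Cq\log^2m}$ members for a suitable constant $C$, and its ratio is given by~\eqref{eq:q}. Taking $q=\lfloor b/(C\log^2m)\rfloor$ completes the proof.
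\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
For all $m\ge2$ and all integers $b\ge0$,
\[
\rho(m,b)=\Omega\Big(\Big(\frac m{b+1}\Big)^{1/3}+\frac{\sqrt m}{2^b}\Big).
\]
\end{theorem}

The first term comes from many rings of the same size. A few of them are fully requested, and $b$ bits are too few to say which. The second term comes from rings of very different sizes. The proof is in Appendix~\ref{app:lower}.

\begin{remark}\label{rem:sym}
The polynomial lower bounds require asymmetry. If $d$ is symmetric, a routine use of Lemma~\ref{lem:sparse} gives ratio $O(\log^2m)$ with $b=0$. Choose a leader in each cluster. Assign a point with $2^{j-1}<h(p)\le2^j$ to the leader of the cluster of $\nu(p)$ for the radius $4\cdot2^j$, and assign each depot to itself. Cut an optimal tour greedily into pieces, where a piece that starts at a request $p$ extends for length $h(p)/4$. By symmetry, the whole piece is within $h(p)/2$ of $p$. It therefore involves at most three values of $j$ and $O(\log m)$ servers, each of which pays $O(h(p)\log m)$. The heights of the starting requests sum to at most five times the length of the tour.
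\end{remark}

\section{Open Problems}\label{sec:open}

\begin{problem}
How does $\rho(m,b)$ pass from $\sqrt m$ to about $m^{1/3}$ as $b$ grows from $0$ to $\log m$?
\end{problem}
Theorem~\ref{thm:lower} shows that the transition takes $\Omega(\log m)$ bits, but we have no matching upper bound inside this range.

\begin{problem}
What is the optimal ratio when each request is initially known only to its nearest server, and the servers exchange $b$ bits in total?
\end{problem}
Our lower bounds hold whenever the transcript determines the partition. Our upper bound uses a dispatcher who knows an optimal solution.

\begin{problem}
Can the factor $\log^2m$ in Theorem~\ref{thm:upper} be removed? Can a comparable scheme be run in polynomial time?
\end{problem}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:pack}}\label{app:pack}

Let $(t,p)$ have level $k$ and scale $a>0$. Suppose $n'\ge1$ depots lie within $\mu a$ of $p$, and let $k'$ be the largest level with $k'\le n'$. Then $n'<4k'$ and $R_{k'}(p)+t\le(\mu+1)a$. The choice of $k$ gives $a/\sqrt k\le(\mu+1)a/\sqrt{k'}$. Hence
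\begin{equation}\label{eq:growth}
n'<4(\mu+1)^2k .
\end{equation}

For (i), assume that $a_1$ is the largest scale. The $n$ hubs $y$ have disjoint sets $Q_k(y)$. By~\eqref{eq:hub}, all $nk$ depots in these sets lie within $(2\lambda+7)a_1$ of $p_1$. So~\eqref{eq:growth} gives $nk<4(2\lambda+8)^2k$, as required.

For (ii), put $\lambda_j=r(z,p_j)/a_j$, and number the requests so that $\lambda_1\le\dots\le\lambda_n$. Part (i), applied to the first $j$ requests, gives $1/(\lambda_j+4)<4/\sqrt j$. The sum is therefore at most $8\sqrt n$, and $n\le m/k$. \qed

\subsection{Proof of Lemma~\ref{lem:tour}}\label{app:tour}

Let $W$ be the tour and $x$ its depot. Fix a level $k$, and consider only requests of that level. Each hub will visit its requests in the cyclic order of $W$ and splice this closed walk to its own depot.

\textbf{Travel between requests.}
The requests of a hub cut $W$ into \emph{gaps}. Consider a gap of length $g$ from a request at $p$ to the next one at $q$. Let $a$ be the larger of the two scales, and let $p^*\in\{p,q\}$ be the location of the request that attains it. By~\eqref{eq:hub}, $r(p,q)\le10a$.

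Adding the leg from $q$ to $p$ closes the gap. So every point $z$ of the gap satisfies $r(z,p^*)\le g+10a$. Writing $z_e$ for the starting point of a leg $e$ of $W$, we get
\[
d(p,q)\le\min\{g,10a\}\le\frac{24\,ga}{g+14a}
\le24\sum_{e\text{ in the gap}}\ell(e)\,\frac{a}{r(z_e,p^*)+4a}.
\]
Sum this over all hubs and all their gaps. Each leg $e$ lies in one gap of each hub in use, so Lemma~\ref{lem:pack}(ii) applies at $z_e$. The total is at most $192\sqrt{m/k}\,L$.

\textbf{Splicing and release dates.}
For each hub $y$ in use, let $A_y$ be the largest scale of its requests, attained at $p_y$. Splicing costs at most $5A_y$, and all its release dates are at most $A_y$. Also $r(x,p_y)\le L$.

If $A_y\le L$, then $A_y\le5L\cdot A_y/(r(x,p_y)+4A_y)$. By Lemma~\ref{lem:pack}(ii), these values of $A_y$ sum to at most $40\sqrt{m/k}\,L$. By Lemma~\ref{lem:pack}(i) with $\lambda=1$, fewer than $400$ hubs have $A_y>L$. Each of them has $A_y\le2\sqrt k\,L$ by~\eqref{eq:hub}.

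Level $k$ therefore contributes $O(\sqrt{m/k}+\sqrt k)L$. The levels are powers of $4$ up to $m$, so the sum over levels is $O(\sqrt m)L$. \qed

\subsection{Proof of Lemma~\ref{lem:low}}\label{app:low}

Divide the points of height at most $H$ into classes $u=L/m,\,2L/m,\,4L/m,\dots,H$. The first class consists of heights in $[0,L/m]$. Every other class $u$ consists of heights in $(u/2,u]$. There are $O(\log m)$ classes. It suffices to assign each class $u$ so that its requests cost $O(L+\sqrt{muL\log m})$.

Fix $u$, and put $\theta=\sqrt{uL/(m\log m)}$. Say that a closed walk \emph{passes} a depot if one of its points is within $u$ of that depot. Two closed walks that pass the same depot can be spliced at cost $2u$.

\textbf{Forming teams.}
Initially each depot is a team by itself. The \emph{main team} of a closed walk $W$ is a largest team among those containing a depot passed by $W$. Suppose some $W$ passes at least $(\ell(W)+u)/\theta$ depots outside its main team. Then \emph{buy} $W$, and unite all teams that contain a depot passed by $W$. Repeat until no such walk exists. Each purchase reduces the number of teams, so the process ends.

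Choose a leader in each final team. Assign a point $p$ of class $u$ to the leader of the team of $\nu(p)$. This assignment does not depend on the requests.

When $W$ is bought, charge $\theta$ to each depot that it passes outside its main team. The team of a charged depot at least doubles in size. Hence
\[
\sum_{W\text{ bought}}(\ell(W)+u)\le\theta m\log m .
\]
Each team of two or more depots has a closed walk that passes all its members. To maintain this, splice each bought walk with the walks of the nonsingleton teams that it unites. Every purchase creates one team, and a team is absorbed at most once. So there is at most one splice per purchase in total. At the end, splice each team's walk to its leader at cost $u$. A singleton team uses the trivial walk at its depot. Call the resulting tours \emph{backbones}. Their total length is at most $3\theta m\log m$.

\textbf{Removing loops from the optimum.}
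Take the optimal tours, skip all requests outside class $u$, and discard tours with no request left. At most $2L/u$ tours remain. Indeed, for the first class there are at most $m=L/u$, and otherwise each has length more than $u/2$. Read each tour as a sequence that starts and ends at its depot.

Suppose a tour visits $p$ before $q$, where $\nu(p)=\nu(q)$, and the part from $p$ to $q$ has length $\lambda>6u$. Choose such a pair with the fewest requests between them. There is at least one request between them, because $r(p,q)\le2u$. Close this part with the leg from $q$ to $p$, and call the result a \emph{route}. The route \emph{owns} the requests strictly between $p$ and $q$, and the tour now skips them.

The tour becomes shorter by at least $\lambda-2u$. The new route $T$ has
\[
\ell(T)+u\le\lambda+3u\le3(\lambda-2u).
\]
Repeat while such a pair exists. Then regard the remaining tours as routes that own their remaining requests. Altogether,
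\begin{equation}\label{eq:routes}
\sum_T(\ell(T)+u)\le3L+2L=5L .
\end{equation}
By the choice of pairs and the stopping rule, the requests that one route owns with a given nearest depot lie on a part of length at most $6u$. They therefore lie on a closed walk of length at most $8u$.

\textbf{Serving the requests.}
Every leader travels its backbone. For each route $T$, the leader of its main team also travels all of $T$, at cost at most $\ell(T)+2u$.

The route passes $\nu(p)$ for every request $p$ that it owns. Since $T$ cannot be bought, it passes fewer than $(\ell(T)+u)/\theta$ depots outside its main team. For each such depot $x$, take the requests owned by $T$ with $\nu(p)=x$. Splice them into the backbone of the team of $x$, at cost at most $8u+2u$.

By~\eqref{eq:routes}, the total cost is
\[
O\big(\theta m\log m+L+uL/\theta\big)=O\big(L+\sqrt{muL\log m}\big). \eqno\qed
\]

\subsection{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

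Keep a set $U$ of undecided elements, initially $V$. In each round, classify the sequences of at most $w+1$ elements of $U$, with repetitions allowed. A sequence of length $w+1$ is \emph{good} if its entries form a member of $\F$. A shorter sequence $Z$ is good if the extension $Zv$ is good for at least half of all $v\in U$. Other sequences are \emph{bad}. The receiver can compute this classification.

Suppose the empty sequence is good. Extend it by distinct elements of $B\cap U$ for as long as it can be kept good. This stops at a sequence $Z$ of length at most $w$, because no member of $\F$ contains $w+1$ elements of $B$. Send $Z$. The set $U'=\{v\in U:Zv\text{ is good}\}$ is at least half of $U$, and its only possible elements of $B$ are entries of $Z$. Place the entries of $Z$ outside $S$, and the rest of $U'$ inside $S$.

Suppose the empty sequence is bad. Extend it by elements of $A\cap U$ for as long as it can be kept bad. This stops at a sequence $Z$ of length at most $w$, because every sequence of $w+1$ elements of $A$ is good. Send $Z$. The set $U'=\{v\in U:Zv\text{ is bad}\}$ is more than half of $U$ and contains no element of $A$. Place $U'$ outside $S$.

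No element of $A$ is ever placed outside $S$, and no element of $B$ is placed inside. Each round takes $O((w+1)\log m)$ bits and decides at least half of $U$. \qed

\subsection{Proof of Lemma~\ref{lem:few}}\label{app:few}

Put $s=L/q$. Apply Lemma~\ref{lem:sparse} to $(X,r)$ with radius $2s$, and choose a leader in each cluster. Let $\tau=O(\log m)$ bound the number of clusters met by a ball of that radius.

If $h(p)\le s$, let $\hat p$ be the leader of the cluster of $\nu(p)$. Otherwise let $\hat p=p$. Fix $\Delta=O(s\log m)$, with $\Delta\ge s$, such that $r(p,\hat p)\le\Delta$ for every $p$.

Call a tour of the given solution \emph{short} if its length is at most $s$, and \emph{long} otherwise. For a request $p$ on a short tour, $h(p)\le s$ and $\nu(p)$ is within $2s$ of the tour's depot. Thus the requests of a short tour have at most $\tau$ distinct leaders $\hat p$. There are fewer than $q$ long tours. We describe a message that determines the partition. The message is empty when $q=1$, since there are then no long tours.

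\textbf{Grouping the long tours.}
Round the lengths of the long tours up to multiples of $s$, and number the tours so that the rounded lengths satisfy $\ell_1\ge\ell_2\ge\cdots$. Let $z_j$ be the depot of tour $j$. Note that $\sum_j\ell_j\le2L$. For any point $v$, let $j(v)$ be the largest index $j$ with $r(v,z_j)\le\ell_j+\Delta$, if there is one.

If a request $p$ lies on long tour $i$, then $j=j(\hat p)$ exists and $j\ge i$. In this case join $i$ and $j$ by an edge. The two tours can be spliced at cost
\[
r(p,z_j)\le\ell_j+2\Delta=\min\{\ell_i,\ell_j\}+2\Delta .
\]
Call the connected components of this graph \emph{groups}. For each group $G$, let $z_G$ be the depot of its first tour. Splice along a rooted spanning tree of $G$, and charge each tree edge to its child endpoint. This gives a tour $W_G$ through $z_G$ and all requests on the tours of $G$. Its length is at most
\[
\Lambda_G=\sum_{j\in G}(2\ell_j+2\Delta),\qquad\text{and}\qquad\sum_G\Lambda_G=O(L\log m).
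\]
The message lists the pairs $(z_j,\ell_j)$ and the groups. This takes $O(q\log m)$ bits.

\textbf{Separating the short tours.}
For each group $G$, let $V_G$ be the set of leaders $v$ with $j(v)\in G$. These sets are disjoint. A subset $F\subseteq V_G$ belongs to $\F_G$ if some closed walk through $z_G$, of length at most $\Lambda_G$, comes within $\Delta$ of every element of $F$. The receiver knows $V_G$ and $\F_G$.

Let $A_G$ be the set of leaders $\hat p$ of requests $p$ that lie on tours of $G$ and have $h(p)\le s$. By the definition of the edges, $A_G\subseteq V_G$. The tour $W_G$ shows that $A_G\in\F_G$. Let $B_G$ consist of the elements of $V_G\setminus A_G$ that equal $\hat p$ for a request $p$ on a short tour. Then $\sum_G|B_G|\le\tau N$.

Put $\kappa=\lceil\tau N/q\rceil$ and $w_G=\lfloor|B_G|/\kappa\rfloor$. While some member of $\F_G$ contains more than $w_G$ remaining elements of $B_G$, remove those elements. This happens at most $\kappa$ times. Apply Lemma~\ref{lem:sep} to $A_G$ and the remainder of $B_G$, obtaining a set $S_G\subseteq V_G$. The message includes $w_G$ and the description of $S_G$. Since $\sum_G(w_G+1)\le2q$, its total length is $O(q\log^2m)$.

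\textbf{The partition and its cost.}
Assign the points as follows.
\begin{itemize}
\item If $h(p)>s$ and $j(p)\in G$, assign $p$ to $z_G$. If $h(p)>s$ and $j(p)$ does not exist, assign $p$ to $\nu(p)$.
\item If $h(p)\le s$ and $\hat p\in S_G$, assign $p$ to $z_G$. If $h(p)\le s$ and $\hat p$ is in no $S_G$, assign $p$ to $\hat p$.
\end{itemize}
Every request on a long tour of $G$ is assigned to $z_G$. Let $z_G$ travel $W_G$, together with the at most $\kappa$ closed walks that witness the removals from $B_G$.

Now let $v=\hat p$ for a request $p$ on a short tour $T$. If $v\in S_G$, then $v$ belongs to $A_G$ or was removed from $B_G$. In both cases the walk of $z_G$ comes within $\Delta$ of $v$. If $v$ is in no $S_G$, then the responsible server starts at $v$. So in every case the responsible server can splice in all of $T$ at cost at most $s+2\Delta$. There are at most $\tau N$ pairs $(T,v)$. The total cost is at most
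\[
(1+\kappa)\sum_G\Lambda_G+\tau N(s+2\Delta)=O\big((1+N/q)L\log^2m\big). \eqno\qed
\]

\subsection{Proof of Lemma~\ref{lem:scale}}\label{app:scale}

We prove a statement with an integer parameter $1\le g\le m$. It gives $|\mathcal L|=O((m/g)\log m)$, $|\mathcal P|=O(m/g)$, and cost $O(\sqrt g)\,\OPT(I)$ in case (ii). The lemma is the case $g=\lceil m^{2/3}\rceil$. The second form, used in the proof of Theorem~\ref{thm:upper}, is the case $g=1$.

Put the Density partition in $\mathcal P$. It has cost zero when the optimum is zero, so assume $\omega=\OPT(I)>0$. Let $e_1\le\dots\le e_{m-1}$ be the edge weights of a minimum spanning tree of $(X,r)$. Call $e_g,e_{2g},\dots$ the \emph{marks}. Let $\mathcal L$ contain $2^je$ for every mark $e$ and every integer $j$ with $-1\le j\le2\log m+1$. If some mark lies in $[\omega/m^2,2\omega]$, then (i) holds.

Otherwise, let $i\ge0$ be the number of marks below $\omega/m^2$. Call a tree edge \emph{light} if its index is at most $ig$, and \emph{heavy} if its index is at least $(i+1)g$. Light edges have weight below $\omega/m^2$, and heavy edges have weight above $2\omega$. Fewer than $g$ edges are neither.

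Choose one representative depot in each component formed by the light edges. Every depot is within $\omega/m$ of its representative. Call the components obtained by deleting the heavy edges \emph{regions}. Each region has at most $g$ representatives. Since the tree is minimum, depots in different regions are more than $2\omega$ apart.

Assign each point $p$ using the Density partition for the representatives of the region of $\nu(p)$. This partition depends only on $i$, and we put it in $\mathcal P$ for every possible $i$.

If $p$ lies on an optimal tour from $x$, then $r(x,\nu(p))\le2\omega$. Hence $\nu(p)$ is in the region of $x$. Splicing all optimal tours to the representatives of their depots costs at most $\omega$ in total. Theorem~\ref{thm:zero}, applied in each region, now gives cost $O(\sqrt g)\,\omega$. (A region with one representative has ratio $1$.) \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

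We prove the two bounds separately. In each case we may assume that the integer $D$ defined below is at least $2$. Otherwise the bound follows from $\rho(m,b)\ge1$.

\textbf{The bound $(m/(b+1))^{1/3}$.}
Let $t=8(b+1)$ and $D=\lfloor(m/t)^{1/3}\rfloor$. Take $t$ blocks, each consisting of $D$ copies of a $(D^2,D)$-ring. Treat each unused depot as a separate ring with no sites. Set $d=D+1$ between points of different rings. The triangle inequality holds because distances inside a ring are at most $D+1$.

Draw an instance as follows, with all choices independent and uniform. In each block, choose one \emph{full} ring and request all its sites. In every ring of every block, also request one \emph{sample} site. The optimum is at most $t(D+1)+tD\le3tD$.

Fix a partition. For a block, let $Y'$ be the number of local sites in its full ring, and let $Y''$ be the number of its samples that are not local. Local sites have distinct servers, so the cost is at least $\sum Y'$, summed over blocks.

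A server that receives nonlocal samples in $j$ different rings pays at least $jD$. Indeed, either it stays in its own ring and goes around the cycle, or it enters each ring that it visits by a leg of length $D+1$. So the cost is also at least $D\sum Y''$. With $Y=Y'+DY''$, the cost is at least $\frac12\sum Y$.

If a fraction $f$ of the sites in a block is nonlocal, then
\[
\mathbb E\,Y=(1-f)D^2+D\cdot fD=D^2 .
\]
The variables $Y$ of different blocks are independent and lie in $[0,2D^2]$. By Hoeffding's inequality,
\[
\Pr\Big[\sum Y\le tD^2/2\Big]\le e^{-t/8}<2^{-b}.
\]
So for any menu of $2^b$ partitions, some instance costs more than $tD^2/4$ under all of them. The ratio is at least $D/12$.

\textbf{The bound $\sqrt m/2^b$.}
Put $M=2^b$, $g=2M$, $n=\lfloor m/g\rfloor$ and $D=\lfloor\sqrt{n/M}\rfloor$. For $j=1,\dots,g$, take an $(n,D)$-ring and replace its cycle by infinitely many copies, called \emph{lanes}, all attached to the same $n$ depots. Multiply its lengths by $\lambda_j=(g(D+1))^j$. Set $d=(D+1)\lambda_g$ between points of different rings, and treat unused depots as before.

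Fix a menu of $M$ partitions. Each ring has infinitely many lanes on which every partition $\varphi$ of the menu has the same set of local positions. Use only those lanes. Write $\mathrm{Loc}_j(\varphi)\subseteq\{1,\dots,n\}$ for this set in ring $j$.

For each pair $(j,i)$ with $j\le g$ and $i\le n$, form an instance. It contains one site at position $i$ of ring $j$. For each $j'<j$, it also contains all sites on $\lambda_j/(g(D+1)\lambda_{j'})$ lanes of ring $j'$; this number is a positive integer. The optimum is at most $2\lambda_j$.

Say that $\varphi$ \emph{handles} $(j,i)$ if its cost on this instance is less than $D\lambda_j/4$. This requires $i\in\mathrm{Loc}_j(\varphi)$. Moreover, a server of ring $j'$ that receives its own site on $w$ lanes pays at least $w\lambda_{j'}$. So each local position in a ring $j'<j$ costs at least $\lambda_j/(g(D+1))$. Handling $(j,i)$ therefore also requires
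\[
\sum_{j'<j}|\mathrm{Loc}_{j'}(\varphi)|<\frac{gD(D+1)}4\le MD^2\le n .
\]
Apply this to the largest $j$ for which $\varphi$ handles a pair. Then $\varphi$ handles at most $n$ pairs with this $j$, and fewer than $n$ pairs with smaller $j$. The whole menu handles fewer than $2Mn=gn$ pairs, so some pair is not handled. The ratio is at least $D/8=\Omega(\sqrt m/2^b)$. \qed

\end{document}
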